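# A SHORT PROOF OF THE EXCESS RISK GUARANTEE FOR FEDERATED ACTIVE MULTI-TASK REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active multi-task representation learning estimates a shared subspace from source tasks, sampling each task according to its estimated relevance to a target. The existing analysis of the A-LRRL algorithm tracks these relevance estimates and imports a separate convergence theory for alternating gradient descent (GD) and minimization. We give a short, self-contained proof that needs neither. Two classical Gaussian identities give the exact law of every step, from initialization to the target fit. A single operator-norm bound and scalar estimates then control all errors. The proof also removes a term cubic in the rank and the logarithmic per-task sample requirement. The original statement needs two provisos, on the scale of the target and on the smallest task allocation. We prove that neither can be omitted.

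## 1 INTRODUCTION

Related regression tasks often depend on the same few linear features. Once these features have been learned from the source tasks, the sample cost of a new task is governed by their number instead of the input dimension (Du et al., 2021; Tripuraneni et al., 2021). Chen et al. (2022) proposed sampling the sources according to their relevance to the target. The paper *Provably Efficient Federated Active Multi-Task Representation Learning*, cited below as [A], combines that rule with alternating GD and minimization (AltGDmin). Its main result, Theorem 5.1 of [A], bounds the excess risk of the resulting algorithm, A-LRRL.

The proof in [A] has two layers. The first is the AltGDmin theory of Lin et al. (2024), which is quoted. The second controls the relevance estimates through perturbations of pseudoinverses and transfers source errors to the target. This paper replaces both layers.

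**Contributions.**

**(i) One argument for all stages.** Conditional on the labels or residuals, the initialization matrix and the gradient are each a reweighted signal plus a Gaussian matrix. The weights are nonnegative, so they can remain inside the contraction and need not be treated as errors. The complete analysis consists of four short lemmas and an induction.

**(ii) Weaker sample requirements.** The iteration contracts from subspace distance $1/2$. This removes the $\kappa^8k^3$ term and the factors $\log d$ and $\log M$ from the hypotheses. The target sample size and success probability of [A] are retained.

**(iii) The scope of the original statement.** Taken literally, A-LRRL draws exactly $10^4$ samples per task in its first epoch. Its sample-size hypotheses therefore cannot hold once their constant is large, so we allow any sampling multiplier. The theorem then needs a scale condition, which the proof in [A] uses tacitly. It also needs a lower bound on each task's allocation, which is automatic for the printed multiplier. We give counterexamples when either is omitted.

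## 2 NOTATIONS AND PROBLEM FORMULATION

**Notations.** We write $[M]=\{1,\dots,M\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_k(\cdot)$ is the $k$-th largest singular value. A *basis* is a $d\times k$ matrix with orthonormal columns, where $k<d$.

**Problem Formulation.** Tasks $1,\dots,M$ are the sources and task $M+1$ is the target. A sample from task $m$ satisfies $y=x^\top\theta_m+z$. The assumptions are those of [A].

**Assumption 2.1** (Shared representation). The matrix $\Theta=[\theta_1,\dots,\theta_M]$ has rank $k$, and $\theta_{M+1}=\Theta\nu^\star$ for some relevance vector $\nu^\star$.

Let $B^\star$ be a basis of the column space of $\Theta$. Put $P=I-B^\star B^{\star\top}$, $\sigma_{\max}=\|\Theta\|$ and $\kappa=\sigma_{\max}/\sigma_k(\Theta)$.

**Assumption 2.2** (Gaussian data). All inputs $x\sim N(0,I_d)$ and noises $z\sim N(0,\sigma^2)$ are independent.

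**Assumption 2.3** (Incoherence). For some $\mu\ge1$, every source satisfies $\|\theta_m\|^2\le\mu^2k\sigma_{\max}^2/M$.

The error of a basis $B$ is $\|PB\|$. Expanding the two Gram matrices gives

$$\|PB\|^2=1-\sigma_k(B^\top B^\star)^2=\|(I-BB^\top)B^\star\|^2.\tag{1}$$

As in the proofs of [A], the excess risk is $\mathrm{ER}(B,w)=\frac12\|Bw-\theta_{M+1}\|^2$. The main text of [A] omits the factor $\frac12$. Corollary 5.2 covers both conventions.

## 3 RELATED WORK

**Multi-task representation learning.** Chen et al. (2022) introduced the relevance-based rule and included a minimum allocation for each task. Thekumparampil et al. (2021) avoid a $\log M$ per-task requirement at low noise by having their algorithm discard ill-conditioned tasks. We separate such tasks too, but only in the analysis. Ding et al. (2026) study a different first-order method under a per-task isometry assumption, and Cai et al. (2026) obtain sharp rates for spectral estimators. Neither treats the iteration considered here.

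**Matrix learning.** AltGDmin was analyzed by Collins et al. (2021) and Nayer & Vaswani (2023). The simplest earlier proof we know is that of Vaswani (2024), extended to noisy data by Singh & Vaswani (2024) and Lin et al. (2024). It uses separate concentration and net arguments for least squares, the gradient and the initialization, the last quoted from Nayer & Vaswani. It also uses Wedin's theorem and requires initial error $O(1/(\kappa^2\sqrt k))$.

We retain Vaswani's deterministic step of projecting the update by $P$ and dividing by its least singular value. Bounding that singular value through the least-squares error goes back to Collins et al. Nayer & Vaswani observed that the *mean* of the initialization matrix is a diagonal reweighting of $\Theta$, and Singh & Vaswani compute this mean by conditioning on a label. Our simplification is to use the entire conditional law, to use it for the gradient as well, and to keep the random weights.

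**Gaussian calculations.** The identities in Lemma B.1 are classical; see Anderson (2003). Our counterexamples reduce a sample-split iteration to a scalar recursion, in the spirit of Chandrasekher et al. (2022).

## 4 THE ALGORITHM: A-LRRL VIA ALTERNATING GD AND MINIMIZATION

The following is Algorithm 1 of [A], with its multiplier $\beta=2500M^2$ allowed to be arbitrary.

**Algorithm 1.** Set $\hat\nu_1=(1/M,\dots,1/M)$. For each epoch $i=1,\dots,\Gamma$:

1. **Sample.** Draw $n_m^i=\lceil\beta4^i\hat\nu_i(m)^2\rceil$ fresh samples from source $m$. Form $2T+1$ blocks of size $b_m=\lfloor n_m^i/(2T+1)\rfloor$.

2. **Initialize, if $i=1$.** Take one block $(X_m,Y_m)$ per source. Let $\alpha$ be $9\kappa^2\mu^2$ times the mean of all their squared labels. Form $\widetilde Y_m$ by zeroing the labels whose squares exceed $\alpha$. Let $B$ consist of the top $k$ left singular vectors of $\widehat\Theta_0=[X_m^\top\widetilde Y_m/b_m]_{m\in[M]}$.

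3. **Iterate $T$ times.** Using two unused blocks $(X_m,Y_m)$ and $(X_m',Y_m')$ per source, compute
$$w_m=(X_mB)^\dagger Y_m,\qquad \widetilde B=B+\eta\sum_{m=1}^M\frac1{b_m}X_m'^\top(Y_m'-X_m'Bw_m)w_m^\top .$$
Replace $B$ by the orthonormal factor $B^+$ in the QR decomposition of $\widetilde B$, taking the triangular factor to have positive diagonal.

4. **Fit the target.** From $n_{M+1}$ fresh target samples compute $\widehat w=(X_{M+1}B)^\dagger Y_{M+1}$. Set $\hat\nu_{i+1}=[w_1,\dots,w_M]^\dagger\widehat w$.

The output $(\widehat B,\widehat w)$ is the final pair.

In [A], the symbol $n_m^i$ also serves as the normalizer of a block average. We read that normalizer as the block size. Our guarantee remains valid if instead every block has $n_m^i$ samples, since larger blocks are allowed throughout the proof.

## 5 THEORETICAL RESULTS AND GUARANTEES

### 5.1 GUARANTEES FOR ALGORITHM 1

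Allocations after the first epoch are random. Accordingly, *failure* means that the stated sample-size conditions hold and the conclusion does not.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 2.1–2.3 hold, let $\epsilon,\delta,\delta'\in(0,1)$, and suppose*

$$\eta=\frac{0.4}{\sigma_{\max}^2},\qquad T\ge10\kappa^2\log\frac1\epsilon,\qquad \sigma^2\le\frac{\epsilon^2k\sigma_{\max}^2}{4M}.$$

*If*

$$Mn_m^i\ge C_0T\kappa^4\mu^2k(d+M)\qquad\text{for all }m\in[M],\ i\in[\Gamma],\tag{2}$$

*then $\|P\widehat B\|\le\epsilon/2$ and*

$$\mathrm{ER}(\widehat B,\widehat w)\le\frac{\epsilon^2\|\theta_{M+1}\|^2}4+\frac{\sigma^2(2k+3\log\frac1\delta)}{2(1-\delta')n_{M+1}},\tag{3}$$

*with failure probability at most*

$$\delta+\Gamma Td^{-10}+e^{k/2-\delta'^2n_{M+1}/4}+e^{k-n_{M+1}/5}.$$

The proof is in Appendix B.2.

**Proof sketch.** Let $W=[w_1,\dots,w_M]$. Conditioning on labels, and then on residuals, gives

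$$\widehat\Theta_0=\Theta D_0+Z_0,\qquad \widetilde B=B+\eta\big((\Theta-BW)D+Z\big)W^\top .$$

Here $D_0,D$ are nonnegative diagonal matrices, and $Z_0,Z$ have conditionally independent Gaussian columns. Since $P\Theta=0$,

$$P\widehat\Theta_0=PZ_0,\qquad P\widetilde B=PB(I-\eta WDW^\top)+\eta PZW^\top.$$

The first identity gives a good starting point and the second gives contraction. The contraction holds for every allocation satisfying (2), so the relevance estimates require no analysis.

**The theorem of [A].** For constants $C,C'>1$ and $c\in(0,1)$, its complete form has the following hypotheses.

- **(H1)** $\eta=0.4/\sigma_{\max}^2$, $\;T=C'\kappa^2\log\frac1\epsilon$, and $\epsilon\ge C\kappa^2\sigma/\min_m\|\theta_m\|$.
- **(H2)** $n_m^i\ge C\max(\log d,\log M,k)\log\frac1\epsilon$.
- **(H3)** $\sum_mn_m^i\ge C\kappa^6\mu^2(d+M)k(\kappa^2k^2+\log\frac1\epsilon)$.
- **(H4)** $n_{M+1}\ge\sigma^2(2k+3\log\frac1\delta)/(2(1-c)(1-\delta')\epsilon)$.
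- **(H5)** $\sigma^2\le c\|\theta_m\|^2/(\mu k^3\kappa^6n_m^i)$, and the total source budget has order $\frac{1+\delta'}{(1-\delta')^2}ks^\star\epsilon(\|\nu^\star\|^2+\frac1M)\log\frac1\delta$. Here $s^\star$ is an effective sparsity of $\nu^\star$.

It asserts that $\mathrm{ER}\le\epsilon$ with failure probability at most

$$2\delta+\Gamma Td^{-10}+2d\,e^{-\delta'^2n_{M+1}/(3S)}+e^{k-c_0n_{M+1}},\tag{4}$$

where $c_0>0$ is a numerical constant. In [A], $S$ stands for a bound on $\|x\|^2$. We allow any $S\ge\mathbb E\|x\|^2=d$.

**Corollary 5.2** (Main theorem of [A]). *Let $C'\ge10$ and let $C$ be sufficiently large in terms of $C'$. Suppose Assumptions 2.1–2.3 and (H1)–(H4) hold, and*

$$\epsilon\|\theta_{M+1}\|^2\le c.\tag{5}$$

*Then $\mathrm{ER}(\widehat B,\widehat w)\le\epsilon$, with failure probability at most (4) for $c_0=1/5$, in each of these cases:*

1. *$\kappa^6\mu^2(1+d/M)\le C/(C_0C')$. This is automatic for the printed value $\beta=2500M^2$.*
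2. *$n_m^i\ge n_m^1$ for all $m,i$. This is automatic when $\Gamma=1$.*

*Doubling the bound in (H4) gives $2\,\mathrm{ER}\le\epsilon$. Hypothesis (H5) is not needed.*

The proof is in Appendix B.3.

### 5.2 DISCUSSION AND COMPLEXITIES

**Discussion of the two provisos.** Condition (5) is weaker than a condition used in [A]. Equation (30) there applies an inequality valid only for $x<1$ to a quantity $x\ge12(d-k)\epsilon\|\theta_{M+1}\|^2/c$.

The allocation condition arises because the gradient gives equal weight to every task average. Additional samples for one task do not reduce the variance contributed by another.

**Proposition 5.3.** *Fix any $C,C'>1$ and $c\in(0,1)$, and allow $\beta$ to vary. There are sequences of instances with $k=2$, $\kappa=\mu=1$ and $\sigma=0$ for which (4) tends to zero, while (H1)–(H5) and $\mathrm{ER}>\epsilon$ hold with probability tending to one. Such sequences exist:*

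- *(a) with $\Gamma=1$, if (5) is omitted;*
- *(b) with $\Gamma=2$ and (5) satisfied, if no further allocation condition is imposed.*

The proof is in Appendix C and is not used elsewhere.

**Sample complexity.** For $T$ of order $\kappa^2\log(1/\epsilon)$, condition (2) requires $O(\kappa^6\mu^2k(d+M)\log(1/\epsilon))$ source samples per epoch. The proof applies to any rule that starts uniformly and chooses later allocations from past data. In particular, drawing $\max(n_m^i,n_m^1)$ samples enforces case 2 of the corollary. This costs at most one additional first-epoch budget per epoch.

## 6 CONCLUSION AND FUTURE WORK

The excess risk guarantee for A-LRRL follows from the exact Gaussian laws of its steps and a lower bound on the block sizes. It does not depend on the accuracy of the relevance estimates. Whether a different weighting of the gradient permits much smaller allocations for irrelevant tasks is left for future work.

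## REFERENCES

[A] *Provably efficient federated active multi-task representation learning.* Manuscript.

T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

K. A. Chandrasekher, M. Lou, and A. Pananjady. Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization. arXiv:2207.09660, 2022.

Y. Chen, K. Jamieson, and S. Du. Active multi-task representation learning. *ICML*, 2022.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

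S. Ding, F. Du, and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.

S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

J. Lin, S. Moothedath, and N. Vaswani. Fast and sample efficient multi-task representation learning in stochastic contextual bandits. *ICML*, 2024.

S. Nayer and N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. *IEEE Trans. Inf. Theory*, 2023.

A. P. Singh and N. Vaswani. Noisy low rank column-wise sensing. arXiv:2409.08384, 2024.

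K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.

N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

N. Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: A simple proof. *IEEE Trans. Inf. Theory*, 2024.

---

# APPENDIX

## A PRELIMINARIES

We quote only the following textbook tail bounds.

**Proposition A.1.** *Let $t>0$.*

1. *(Davidson & Szarek, 2001, Theorem II.13.) A $p\times M$ standard Gaussian matrix has norm greater than $\sqrt p+\sqrt M+t$ with probability at most $2e^{-t^2/2}$.*
2. *(Laurent & Massart, 2000, Lemma 1.) Each of the events $\chi_n^2\ge n+2\sqrt{nt}+2t$ and $\chi_n^2\le n-2\sqrt{nt}$ has probability at most $e^{-t}$. In particular, $\mathbb P(\chi_n^2>2n+3t)\le e^{-t}$.*
3. *(Hoeffding, 1963.) $\mathbb P(\mathrm{Bin}(n,p)\le(p-t)n)\le e^{-2nt^2}$.*

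Suppose $G$ has at most $d$ rows and has $M$ independent centered Gaussian columns with covariances $\Sigma_m\preceq I$. Then

$$\mathbb P\big(\|G\|>7\sqrt{d+M}\big)\le4e^{-12(d+M)}\le d^{-10}/8.\tag{6}$$

To see this, take an independent matrix $G'$ of the same kind with column covariances $I-\Sigma_m$. Both $G+G'$ and $G-G'$ are standard Gaussian, and $G$ is their average. Apply part 1 to each, with $t=5\sqrt{d+M}$.

## B THEORETICAL ANALYSIS OF ALGORITHM 1

Rescaling all labels leaves the bases unchanged, because $\eta$ is proportional to $\sigma_{\max}^{-2}$. When analyzing the bases, we may therefore take $\sigma_{\max}=1$ and $\eta=0.4$. Put $C_0=6C_1$ and

$$\rho=\mu\sqrt{k/M},\qquad b=C_1\kappa^4\rho^2(d+M),\qquad \lambda=\rho\sqrt{\frac{d+M}b}=\frac1{\sqrt{C_1}\,\kappa^2}.$$

Under (2), every block has size at least $b$. We also have

$$b\ge C_1k,\qquad bM\ge d,\qquad \max_{m\in[M]}\|\theta_m\|\le\rho,\qquad \sigma\le\tfrac\epsilon2\sqrt{k/M}\le\tfrac\epsilon2\rho .$$

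The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $C_1$, and $c_1>0$ is another such constant. We choose $C_1$ last, sufficiently large.

### B.1 SUPPORTING RESULTS AND PROOFS

**Lemma B.1** (Two exact laws). *Let $X$ be an $n\times d$ standard Gaussian matrix. Let $r=Xv+z$, where $v$ is fixed and $z\sim N(0,\sigma^2I)$ is independent of $X$.*

*(a) Let $B$ be a fixed basis, let $n\ge k$, and put $s^2=\|(I-BB^\top)v\|^2+\sigma^2$. Then*

$$(XB)^\dagger r\overset{d}{=}B^\top v+sg/\sqrt q,$$

*where $g\sim N(0,I_k)$ and $q\sim\chi^2_{n-k+1}$ are independent.*

*(b) Put $t^2=\|v\|^2+\sigma^2$, so that $r/t$ is standard Gaussian. Form $\tilde r$ by zeroing entries of $r$, using only $r$ and variables independent of $(X,z)$ to select them. Then*

$$\frac1nX^\top\tilde r=av+t\sqrt{\frac an}\,h,\qquad a=\frac{\|\tilde r\|^2}{nt^2},$$

*where $h\sim N(0,I-vv^\top/t^2)$ conditionally on $r$ and those variables.*

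If $t=0$, both sides in (b) vanish. In that case we interpret $r/t$ and $h$ as auxiliary independent standard Gaussian vectors.

*Proof.* (a) The matrix $A=XB$ is standard Gaussian and independent of $z'=X(I-BB^\top)v+z\sim N(0,s^2I)$. We have $A^\dagger r=B^\top v+\xi$ with $\xi=A^\dagger z'$. The law of $\xi$ is rotation invariant, because that of $A$ is. It remains to identify the law of $\|\xi\|$.

Given $A$, we have $\xi\sim N(0,s^2(A^\top A)^{-1})$. Hence

$$\|\xi\|^2\overset d=s^2g^\top(A^\top A)^{-1}g\overset d=s^2\|g\|^2[(A^\top A)^{-1}]_{11},$$

where the second equality rotates $g$ onto the first axis. The reciprocal of the last entry is the squared distance from the first column of $A$ to the span of the others. Its law is $\chi^2_{n-k+1}$.

(b) The matrix $X^\circ=X-rv^\top/t^2$ is jointly Gaussian with $r$ and uncorrelated with it, so the two are independent. Its rows are independent with covariance $I-vv^\top/t^2$. Since $r^\top\tilde r=\|\tilde r\|^2$, we obtain $X^\top\tilde r=nav+X^{\circ\top}\tilde r$. Conditionally, the last term has the law of $\|\tilde r\|h$. ∎

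The next lemma replaces a union bound over tasks. If $b$ exceeds a large multiple of $\log(dM)$, the set $J$ below is empty with high probability, and every term involving it can be skipped.

**Lemma B.2** (Exceptional tasks). *Let $J\subseteq[M]$ and $V_m\ge1$ be random, with the pairs $(V_m,\mathbb 1\{m\in J\})$ independent across $m$. Suppose $\mathbb P(m\in J)\lesssim e^{-c_1b}$ and $\mathbb EV_m^{40}\lesssim1$. Let $\bar\Theta$ be $\Theta$ with its columns in $J$ zeroed. With probability at least $1-d^{-10}/8$,*

$$\rho^2\sum_{m\in J}V_m\le\lambda^2\qquad\text{and}\qquad\sigma_k(\bar\Theta)\ge\kappa^{-1}-\lambda.\tag{7}$$

*Proof.* Put $U_m=V_m\mathbb 1\{m\in J\}$. By Cauchy–Schwarz, $\mathbb EU_m\le\mathbb EU_m^{20}\lesssim e^{-c_1b/2}$. Thus $\sum_m\mathbb EU_m\le M/(2b)$.

Expand $\mathbb E(\sum_m(U_m-\mathbb EU_m))^{20}$. Every term in which an index occurs exactly once vanishes. There are $O(M^{10})$ other terms, each $O(e^{-c_1b/2})$ by Hölder's inequality. Markov's inequality gives

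$$\mathbb P\Big(\sum_mU_m>M/b\Big)\lesssim b^{30}e^{-c_1b/2}(bM)^{-10}.$$

For large $C_1$ this probability is at most $d^{-10}/8$. The first claim follows from $\rho^2M/b\le\lambda^2$. The second follows from $\|\Theta-\bar\Theta\|_F^2\le\rho^2|J|\le\lambda^2$. ∎

**Lemma B.3** (Initialization). *The initial basis satisfies $\|PB\|\le1/2$ with probability at least $1-d^{-10}/4$.*

*Proof.* All first-epoch blocks have the same size $n\ge b$. Put $t_m^2=\|\theta_m\|^2+\sigma^2\le2\rho^2$ and $A_m=\|Y_m\|^2/(nt_m^2)$.

Place $m$ in $J$ unless $A_m\in[1/2,2]$ and at least $n/4$ entries of $Y_m/t_m$ have absolute value in $[1,2]$. A standard normal variable has this last property with probability greater than $0.27$. By Proposition A.1, Lemma B.2 therefore applies with $V_m=1+A_m$. Assume (7).

Let $Q=\sum_mt_m^2$, so that $k/\kappa^2+M\sigma^2\le Q\le2k$. Since $\sum_{m\in J}(1+A_m)t_m^2\le2\lambda^2\le Q/9$, the sum $\sum_mA_mt_m^2$ lies in $[4Q/9,3Q]$. Consequently,

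$$4(\rho^2+\sigma^2)\le\alpha=\frac{9\kappa^2\mu^2}M\sum_mA_mt_m^2\le54\kappa^2\rho^2.$$

Condition on all labels. Lemma B.1(b) gives

$$\widehat\Theta_0=\Theta D+Z,\qquad D=\mathrm{diag}(a_m),\qquad Z=G\,\mathrm{diag}(\|\widetilde Y_m\|/n),$$

with $G$ as in (6). The lower bound on $\alpha$ means that labels of size at most $2t_m$ are retained. Thus $a_m\ge1/4$ outside $J$, and $\sigma_k(\Theta D)\ge(\kappa^{-1}-\lambda)/4$.

Truncation gives $\|\widetilde Y_m\|/n\le\sqrt{\alpha/b}$. Outside the event in (6), it follows that $\|Z\|\lesssim\kappa\lambda=C_1^{-1/2}/\kappa$. Hence $\sigma_k(\widehat\Theta_0)\ge1/(5\kappa)$.

By the singular value decomposition, $B=\widehat\Theta_0L$ for a matrix $L$ of norm $1/\sigma_k(\widehat\Theta_0)$. Since $P\Theta=0$,

$$\|PB\|=\|PZL\|\le5\kappa\|Z\|\le1/2.\qquad∎$$

**Lemma B.4** (One iteration). *Fix block sizes $b_m\ge b$ and a basis $B$ with $\|PB\|\le\omega\le1/2$. Suppose $\sigma\le\omega\rho$. With probability at least $1-d^{-10}/2$,*

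$$\|PB^+\|\le(1-0.1/\kappa^2)\,\omega.$$

*Proof.* **The law of the update.** By Lemma B.1(a) and (1), we may write

$$w_m=B^\top\theta_m+\xi_m,\qquad \xi_m=s_mg_m/\sqrt{q_m},\qquad s_m^2\le2\omega^2\rho^2.$$

Put $\Delta_m=\theta_m-Bw_m$ and $u_m=1+\|g_m\|^2/q_m$. Then

$$P\Delta_m=-PBw_m,\qquad B^\top\Delta_m=-\xi_m,\tag{8}$$

$$\|\Delta_m\|^2+\sigma^2=s_m^2u_m,\qquad\|w_m\|^2\le2\rho^2u_m.\tag{9}$$

Condition on all $(g_m,q_m)$. Apply Lemma B.1(b) to the gradient blocks, with $v=\Delta_m$ and no entries zeroed. This gives

$$\widetilde B=B+\eta\sum_m(a_m\Delta_m+\tau_mh_m)w_m^\top,\qquad \tau_m^2=s_m^2u_ma_m/b_m.\tag{10}$$

The variables $b_ma_m\sim\chi^2_{b_m}$ are independent of one another and of all $(g_m,q_m)$.

Place $m$ in $J$ unless

$$q_m\ge b_m/2,\qquad\|g_m\|^2\le b_m,\qquad1/2\le a_m\le2.$$

Proposition A.1 gives $\mathbb P(m\in J)\lesssim e^{-c_1b}$. Take $V_m=(1+a_m)u_m^2$. Its 40th moment is $O(1)$, because $b_m\ge C_1k$ and

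$$\mathbb E(\chi_n^2)^p=\prod_{j=0}^{p-1}(n+2j),\qquad \mathbb E(\chi_n^2)^{-p}=\prod_{j=1}^p(n-2j)^{-1},$$

the latter for $n>2p$. By Lemma B.2 and (6), with probability at least $1-3d^{-10}/8$, (7) holds and both matrices $[g_m]$ and $[h_m]$ have norm at most $7\sqrt{d+M}$. The rest of the proof is deterministic.

**Tasks in $J$.** Let $E$ be their contribution to the sum in (10). By (9) and (7),

$$\begin{aligned}\|E\|&\le\sum_{m\in J}a_m\|\Delta_m\|\|w_m\|+7\sqrt{d+M}\Big(\sum_{m\in J}\tau_m^2\|w_m\|^2\Big)^{1/2}\\&\lesssim\omega\rho^2\sum_{m\in J}V_m+\omega\lambda\Big(\rho^2\sum_{m\in J}V_m\Big)^{1/2}\lesssim\omega\lambda^2.\end{aligned}$$

**The remaining tasks.** Let $W,\Xi,Z$ have columns $w_m,\xi_m,\tau_mh_m$ outside $J$, and zero columns in $J$. Let $D=\mathrm{diag}(a_m\mathbb 1\{m\notin J\})$. Outside $J$, both $s_m/\sqrt{q_m}$ and $\tau_m$ are $O(\omega\rho/\sqrt b)$. Therefore

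$$\|\Xi\|+\|Z\|\lesssim\omega\lambda.$$

Now $W=B^\top\bar\Theta+\Xi$, and (1) and (7) give $\sigma_k(B^\top\bar\Theta)\ge\frac{\sqrt3}2(\kappa^{-1}-\lambda)$. The singular values of $W$ thus lie in $[0.8/\kappa,\,1.1]$. Hence the eigenvalues of $\eta WDW^\top$ lie in $[0.128/\kappa^2,\,0.968]$.

**Contraction.** Substituting (8) into (10) yields

$$\begin{aligned}P\widetilde B&=PB(I-\eta WDW^\top)+\eta P(ZW^\top+E),\\ B^\top\widetilde B&=I-\eta\,\Xi DW^\top+\eta B^\top(ZW^\top+E).\end{aligned}$$

The second line shows that $\sigma_k(\widetilde B)\ge\sigma_k(B^\top\widetilde B)\ge1-O(\lambda)$. The first line and the QR decomposition then give

$$\|PB^+\|\le\frac{\|P\widetilde B\|}{\sigma_k(\widetilde B)}\le\omega\,\frac{1-0.128/\kappa^2+O(\lambda)}{1-O(\lambda)}\le(1-0.1/\kappa^2)\,\omega,$$

because $\lambda=C_1^{-1/2}/\kappa^2$. ∎

### B.2 PROOF OF THEOREM 5.1

*Proof.* Number the iterations consecutively across epochs, and put

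$$\omega_j=\tfrac12\max\{\epsilon,(1-0.1/\kappa^2)^j\}.$$

Then $\sigma\le\omega_j\rho$ for all $j$, and Lemma B.3 gives initial error at most $\omega_0$. Conditional on previously used data, the current basis and block sizes are fixed and the unused blocks are fresh. Lemma B.4 therefore carries the bound $\omega_j$ to $\omega_{j+1}$ whenever the current epoch satisfies (2).

Summing over the first stage at which a bound fails gives failure probability at most $d^{-10}/4+\Gamma Td^{-10}/2\le\Gamma Td^{-10}$. Otherwise $\|P\widehat B\|\le\omega_{\Gamma T}=\epsilon/2$.

Return to the original scale, condition on $\widehat B$, and write $n=n_{M+1}$. We may assume $n\ge k$, since otherwise the claimed failure bound exceeds one. By (1), the distance $\ell$ from $\theta_{M+1}$ to the span of $\widehat B$ is at most $\epsilon\|\theta_{M+1}\|/2$. Lemma B.1(a) gives

$$2\,\mathrm{ER}\overset d=\ell^2+(\ell^2+\sigma^2)\|g\|^2/q.\tag{11}$$

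Proposition A.1 gives $\mathbb P(\|g\|^2>2k+3\log\frac1\delta)\le\delta$. Markov's inequality and $\mathbb Ee^{t\chi_p^2}=(1-2t)^{-p/2}$ give

$$\mathbb P(\|g\|^2>q)\le\mathbb Ee^{(\|g\|^2-q)/4}\le2^{k/2}(3/2)^{-(n-k)/2}\le e^{k-n/5},$$

$$\mathbb P(q<(1-\delta')n)\le e^{\delta'(1-\delta')n/2}(1+\delta')^{-(n-k)/2}\le e^{k/2-\delta'^2n/4}.$$

The last step uses $\delta'-\delta'^2/2\le\log(1+\delta')\le1$. Outside these three events, the right side of (11) is at most

$$2\ell^2+\frac{\sigma^2(2k+3\log\frac1\delta)}{(1-\delta')n}.$$

This proves (3). ∎

### B.3 PROOF OF COROLLARY 5.2

*Proof.* Since $\min_m\|\theta_m\|^2\le k\sigma_{\max}^2/M$, (H1) implies the noise condition of Theorem 5.1. Condition (2) becomes

$$n_m^i\ge C_0C'\kappa^6\mu^2(1+d/M)\,k\log\tfrac1\epsilon.$$

In case 1 this follows from (H2). If $\beta=2500M^2$, then $n_m^1=10^4$ and (H3) forces $\kappa^6\mu^2(1+d/M)\le10^4/C$, so case 1 applies. In case 2, the condition follows from (H3) for the uniform first epoch.

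By (3), (5) and (H4), $\mathrm{ER}\le c\epsilon/4+(1-c)\epsilon\le\epsilon$. With (H4) doubled, $2\,\mathrm{ER}\le c\epsilon/2+(1-c)\epsilon\le\epsilon$.

Finally, $S\ge d>k$ implies $4/(3S)\le1$, and so

$$\min\{1,e^{k/2-\delta'^2n/4}\}\le\big(e^{k/2-\delta'^2n/4}\big)^{4/(3S)}\le2e^{-\delta'^2n/(3S)}.$$

The failure probability is therefore at most (4). ∎

## C PROOF OF PROPOSITION 5.3

*Proof.* **The instances.** Put $\gamma=1/(8C)$ and $\zeta=\sqrt\gamma/40$. Split an even number $M$ of sources into equal groups $I_1,I_2$. With $e_1,e_2$ the first two coordinate vectors, take

$$\sigma=0,\qquad\theta_m=e_j\quad(m\in I_j),\qquad\theta_{M+1}=e_1+\zeta e_2.$$

Then $k=2$, $\kappa=\mu=1$ and $\eta=0.8/M$.

Fix $M$ and a sufficiently small $\epsilon$ for which $T=C'\log(1/\epsilon)$ is an integer, and let $d\to\infty$. Choose $\beta$ so that first-epoch blocks have size $\lceil2d/(\gamma M)\rceil$. Then $Mn_m^1\ge16Cd(2T+1)$, so (H2) and (H3) hold in that epoch for large $d$.

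The noise conditions and (H4) hold trivially. Take $\delta'=1/2$, let $\delta\to0$ at the rate prescribed by (H5), and let $n_{M+1}$ grow fast enough that (4) tends to zero. Below, $o(1)$ means convergence to zero in probability.

Say that a subspace has *state* $(x_1,x_2)$ if it has an orthonormal basis $v_1,v_2$ with

$$v_j^\top e_{j'}=\sqrt{p_j}\,\mathbb 1\{j=j'\}+o(1),\qquad p_j=1/(1+x_j).$$

**The initial state.** We have $\alpha=9+o(1)$. By Lemma B.1(b), the column of $\widehat\Theta_0$ for $m\in I_j$ is $ae_j+z_m+o(1)$. Here $a=\mathbb E[g^2\mathbb 1\{g^2\le9\}]\in(1/2,1)$ for a standard normal $g$, and $\|z_m\|^2=a\gamma M/2+o(1)$. The Gaussian vectors $z_m$ are asymptotically orthogonal to each other and to $e_1,e_2$.

The limiting Gram matrix is thus a multiple of the identity plus two all-ones diagonal blocks multiplied by $a^2$. Its top eigenspace is spanned by the group indicators. The initial subspace is therefore asymptotically spanned by the two group averages, and has state $x_1=x_2=\gamma/a$.

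**The recursion.** In a given epoch put $\gamma_j=(2/M)^2\sum_{m\in I_j}d/b_m$, and suppose all $b_m$ are of order $d$. The updated span does not depend on the choice of basis, so take $B=[v_1,v_2]$. Lemma B.1 gives $w_m=B^\top\theta_m+o(1)$ and $a_m=1+o(1)$. By (10), column $j$ of $\widetilde B$ is

$$v_j+0.4\sqrt{p_j}\,\big(e_j-\sqrt{p_j}\,v_j+\bar z_j\big)+o(1),\qquad\|\bar z_j\|^2=\gamma_j(1-p_j)+o(1).$$

The fresh Gaussian vectors $\bar z_j$ are asymptotically orthogonal to each other and to $e_1,e_2,v_1,v_2$. Thus the two columns are asymptotically orthogonal. Comparing their components along and perpendicular to $e_j$ gives the new state

$$x_j^+=F_jx_j,\qquad F_j=\frac{(1-0.4p_j)^2+0.16\gamma_jp_j}{(1.4-0.4p_j)^2}.$$

Since $(1-0.4p)/(1.4-0.4p)\in[0.6,5/7]$ for $p\in[0,1]$, we have:

- $F_j\ge1/3$ always;
- $F_j\le0.6$ if $\gamma_j\le1/8$;
- $F_j\ge3$ if $\gamma_j\ge54$ and $x_j\le1$.

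In the first epoch $\gamma_j\le\gamma$. At its end, therefore,

$$\gamma3^{-T}\le x_j\le2\gamma(0.6)^T.\tag{12}$$

**Part (a).** Stop after this epoch. By (12), the distance from the target to the learned subspace is bounded below by a positive constant with probability tending to one. Multiply all task vectors by a large fixed $R$. The bases are unchanged and (H1)–(H5) still hold, while the risk is multiplied by $R^2$. For large $R$ it exceeds $\epsilon$.

**Part (b).** Keep the original scale, so that (5) holds for small $\epsilon$. By (12), the last update of the first epoch changes the basis by $O(0.6^{T/2})+o(1)$. Here we use that QR with positive diagonal is Lipschitz near orthonormal matrices.

Let $B$ be the basis before that update. Then

$$w_m=B^\top\theta_m+o(1),\qquad\widehat w=B^\top\theta_{M+1}+O(0.6^{T/2})+o(1),$$

and $B^\top[e_1,e_2]$ has bounded inverse. Consequently $(M/2)\hat\nu_2(m)$ equals $1$ on $I_1$ and $\zeta$ on $I_2$, up to $O(0.6^{T/2})+o(1)$.

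For small $\epsilon$, with probability tending to one, the ratios $n_m^2/n_m^1$ are therefore within ten percent of $16$ on $I_1$ and of $16\zeta^2$ on $I_2$. Hypotheses (H2) and (H3) then hold in the second epoch. Since $\gamma/(16\zeta^2)=100$, we also have $\gamma_2\ge54$.

Every second-epoch step thus satisfies $x_2^+\ge\min(3x_2,1/3)$. By (12), the final state has $x_2\ge\gamma$. The risk is at least half the squared distance from the target to the learned subspace, so

$$\mathrm{ER}\ge\frac{\zeta^2\gamma}{2(1+\gamma)}-o(1).$$

This exceeds $\epsilon$ with probability tending to one whenever $\epsilon<\zeta^2\gamma/4$. ∎
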